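# Greedy Spherical Sketching at Its Best Threshold Has Worst-Case Ratio Θ(log³ n) in General Metrics

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- With $k$ cells and the best threshold, exact greedy covering has worst-case ratio $\Theta(\log^3 n)$ over metric spaces
- In terms of $k$ alone the ratio is $\Theta(k^2)$, already in Euclidean $\mathbb R^3$
- Inexact steps keep a polylogarithmic guarantee precisely if they secure a fraction $c>1/3$ of the best gain
- Binary search for the threshold can lose an unbounded factor on 34 cells

## SUMMARY

Sphetcher sketches $n$ cells by covering them greedily with balls, adjusting the radius until $k$ balls suffice. Its known guarantee requires about $k\ln n$ cells. We ask how accurate the sketch is when only $k$ are allowed. For exact greedy steps, the best threshold and $k\le n/2$, we show that the worst-case ratio to the optimal Hausdorff distance over all metric spaces is
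$$\Theta\big(\mu^2\log(2k/\mu)\big),\qquad \mu=\min\{k,\log n\}.$$
The lower bound holds in the high-dimensional Manhattan metric. If each step secures only a fixed fraction $c$ of the best gain, the worst-case ratio stays polylogarithmic for $c>1/3$ and jumps to $\exp((\log n)^{1/2+o(1)})$ for $c\le1/3$. A linear scan over thresholds attains the upper bounds, given a constant-factor estimate of the optimal radius. Binary search has no bounded ratio.

## INTRODUCTION

A sketch of a single-cell dataset is a small subset that has a representative near every cell (Hie et al., 2019). Finding the best sketch of size $k$ is the $k$-center problem. Do et al. (2020) proposed Sphetcher, which combines thresholding (Hochbaum and Shmoys, 1986) with greedy set cover (Johnson, 1974). They proved that it reaches the optimal radius when the sketch may grow by a logarithmic factor. Their experiments grant no such growth, and it is the radius that gives way instead. By how much?

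The set cover bound does not answer this. Even when balls are far larger than the optimal clusters, the greedy rule can spend logarithmically many steps cutting slices from a few clusters. Nor is the size of its cover monotone in the radius.

Earlier guarantees concern other questions. Farthest-first traversal has ratio 2 (Gonzalez, 1985). Panigrahy and Vishwanathan (1998) trade radius for size by applying greedy set cover recursively to the chosen centers. Rolfes and Vallentin (2017) bound the size of greedy ball covers of compact spaces, and Mihelič and Robič (2003) compare $k$-center heuristics experimentally. Closest in spirit, Hershkowitz and Kehne (2020) place the ratio of reverse greedy between $2k-2$ and $2k$. We know of no earlier bound on the radius that thresholded greedy covering achieves with $k$ centers.

Here, we determine this radius up to a constant factor. We also revisit the perturbation analysis of Do et al., in which inexact steps cost only a constant factor in size, and find a sharp transition when the size is fixed.

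## RESULTS

### Overview of the Bounds

Table 1 collects the results. Precise statements and proofs are in Transparent Methods.

| Setting | Worst-case ratio |
|---|---|
| Exact greedy, $k\le\log n$ | $\Theta(k^2)$ |
| Exact greedy, $\log n\le k\le n/2$ | $\Theta(\log^2 n\cdot\log(2k/\log n))$ |
| Exact greedy, Euclidean $\mathbb R^3$, $n$ unrestricted | $\Theta(k^2)$ |
| Fixed fraction $c>1/3$ of the best gain | $O(\log^7 n)$ |
| Fixed fraction $c\le1/3$ of the best gain | $\exp((\log n)^{1/2+o(1)})$ |
| Exact greedy with binary search | unbounded |

**Table 1. Hausdorff Distance Relative to the Optimal Sketch of Size $k$.** The first five rows use the best threshold. All rows but the third range over all metric spaces.

### The Greedy Rule Cannot Fail at Many Thresholds

As the threshold grows, optimal clusters come within reach of each other, and the greedy rule saves steps by covering several at once. To exceed its budget, it must offset these savings by slicing clusters at the boundary of its balls.

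One cluster absorbs only $O(\log n)$ steps. It also stops being dangerous after $O(\log n)$ encounters, because it then lies in many balls. Continued failure therefore forces a count of encounters to double every $O(\log^2 n)$ thresholds, which can happen only $O(\log k)$ times (Theorem 1).

### All Three Logarithms Are Necessary

We construct a *trap* with $O(m)$ clusters that wastes $\Omega(m)$ steps at every threshold in a window of length $\Omega(m^2)$, using $2^{O(m)}$ cells. Geometrically many copies match the upper bound (Theorem 2). A variant fits into $\mathbb R^3$ (Theorem 3).

### Inexact Steps Are Tolerated Above One Third

A ball centered on a path of clusters contains three of them. A rule content with a third of the best gain can walk along the path one cluster at a time and save almost nothing. This is what separates the two regimes of Theorem 4. The disk-friendly greedy algorithm with parameter $p$ (Cormode et al., 2010), which Sphetcher uses, secures a fraction $1/p$. It is therefore in the polylogarithmic regime for $1<p<3$.

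## DISCUSSION

Thresholded greedy covering is a true approximation algorithm for metric $k$-center, provided the thresholds are searched without assuming monotonicity. Pearson and cosine distances are half the squared Euclidean distances between normalized profiles, so our upper bounds apply to them with the ratio squared.

### Limitations of the Study

These are worst-case results with large constants, and they describe the greedy rule rather than improve on the ratio 2 available by other means. Our Manhattan and Euclidean examples contain repeated profiles. We do not determine the dependence on $n$ in Euclidean space, or the best exponent for $1/3<c<1$. The lower bound for $c\le1/3$ chooses the inexact steps adversarially and is not a claim about a particular implementation.

## TRANSPARENT METHODS

### Sketching with a fixed number of cells

Let $X$ consist of $n$ cells in a metric space, possibly with several cells at one *site*. Balls are closed and centered at cells, and $\log$ denotes $\log_2$. The Hausdorff distance of a sketch $S\subseteq X$ is $\max_{x\in X}d(x,S)$. Let $L^*$ be its minimum over sketches of size $k$, and assume $L^*>0$.

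The *gain* of a ball is the number of uncovered cells in it. For $0<c\le1$, a *$c$-greedy run* at threshold $L$ picks balls of radius $L$ until $X$ is covered, each with at least $c$ times the largest current gain. The case $c=1$ is *exact*.

Fix one run for every threshold. A threshold is *feasible* if its run has at most $k$ steps. The *ratio* of the instance is the smallest Hausdorff distance of the centers of a feasible run, divided by $L^*$.

> **Algorithm 1: Threshold scan**
> **Input:** $X$, $k$, and an estimate $r\ge L^*$.
> For $t=0,1,2,\dots$, perform the run at threshold $(4t+2)r$.
> **Output:** the centers of the first run with at most $k$ steps.

### Greedy covering at a growing threshold

Scale so that $r=1$. Partition $X$ into $k$ clusters, each within distance 1 of a center that belongs to it. Put $L_t=4t+2$. Let $G_t$ be the graph joining two clusters whose centers are at distance at most $4t$. A pair is *critical* at time $t$ if it is an edge of $G_{t+1}$ but not of $G_t$. The triangle inequality gives:

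$(*)$ A ball of radius $L_t$ centered in a cluster $C$ contains $C$ and its neighbors in $G_t$. Any other cluster it meets forms a critical pair with $C$.

Following Chvátal (1979), let each step spread one unit of charge evenly over the cells it newly covers. When the $i$th last cell of a ball is covered, the gain of the step is at least $ci$. Hence every ball, and so every cluster, receives charge at most
$$H=\lceil(1+\ln n)/c\rceil .$$

Fix a positive integer $\Delta$. At time $t$, call a cluster

- *heavy* if its degree in $G_t$ is at least $\Delta$;
- *exposed* if it is not heavy and belongs to a critical pair;
- *regular* otherwise.

By $(*)$, a regular cluster is covered all at once. Call it *single* if it is exactly the set newly covered by some step of the run at $L_t$. A single cluster has charge 1, so every cluster has at most $H$ single neighbors.

Let $a_t$, $b_t$ and $f_t$ count the non-isolated, the exposed and the non-single clusters, respectively. Each exposure raises a degree that is below $\Delta$, so
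$$S_t:=\sum_{t'<t}b_{t'}\le\Delta a_t\le\Delta k. \tag{1}$$

**Lemma 1.** *The number of steps of the run at $L_t$ is at most*
$$k-\frac{f_t}{3}+Hb_t+\frac H\Delta\min\{a_t,(H+1)f_t\}.$$

*Proof.* Call a step *main* if it newly covers a regular cluster. By $(*)$, main steps have their centers in distinct clusters.

Let $u$ count the non-regular clusters. Let $x$ count the regular clusters covered in the same step as another regular cluster. Let $y$ count the steps that newly cover exactly one regular cluster and at least one further cell. Then $f_t=u+x+y$.

At most $u$ of the steps counted by $y$ are centered in a non-regular cluster. Each of the others picks a ball that is a union of clusters, and so finishes a non-regular cluster. Thus $y\le2u$ and $f_t\le3u+x$. The number of main steps is therefore at most
$$(k-f_t)+y+x/2=k-u-x/2\le k-f_t/3 .$$

All remaining steps put their entire charge on exposed or heavy clusters. Exposed clusters receive at most $Hb_t$.

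Suppose $N$ clusters have a heavy neighbor. The $N$ balls around their centers contain each cell of a heavy cluster at least $\Delta$ times, so heavy clusters receive at most $NH/\Delta$. Clearly $N\le a_t$. Heavy clusters are not single, so at most $Hf_t$ single clusters are adjacent to them. Hence also $N\le(H+1)f_t$. ∎

The next argument resembles region growing (Awerbuch, 1985). Write $\log^+z=\max\{0,\log z\}$.

**Lemma 2.** *Let $\beta$ be a positive integer and $\Delta=6\beta H$. If $a_t\le\beta f_t$ for all $t$, then $L_t$ is feasible for some $t<\Delta^2(2+\log^+(k/\Delta))$.*

*Proof.* By Lemma 1 the run has at most $k-f_t/6+Hb_t$ steps. If $L_t$ is infeasible, then
$$b_t>\frac{f_t}{6H}\ge\frac{a_t}{\Delta}\ge\frac{S_t}{\Delta^2},$$
and so $S_{t+1}\ge S_t+\max\{1,S_t/\Delta^2\}$. While thresholds remain infeasible, $S_t$ reaches $\Delta^2$ within $\Delta^2$ thresholds and at least doubles over each further $\Delta^2$. If all $t<j\Delta^2$ are infeasible, (1) gives $2^{j-1}\Delta^2\le\Delta k$. This fails for $j=2+\lfloor\log^+(k/\Delta)\rfloor$. ∎

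**Theorem 1.** *In every metric space and for every $c$, Algorithm 1 stops at a threshold of at most $2k^2r$. For exact runs it stops at a threshold $O(\mu^2\log(2k/\mu))\,r$, where $\mu=\min\{k,\log n\}$. Taking $r=L^*$ gives the same bounds on the ratio.*

*Proof.* Each pair is critical at most once, so some $t\le\binom k2$ has no critical pair. At that time every ball is a union of clusters. Thus $L_t\le2k^2$ is feasible. This also proves the second claim for $k\le\log n$.

In an exact run no ball contains two single clusters, since the step covering the earlier one would not have had maximum gain. Every non-isolated single cluster therefore has a non-single neighbor, and no two share one. Hence $a_t\le2f_t$. Apply Lemma 2 with $\beta=2$, so that $\Delta=\Theta(\log n)$. ∎

### Traps

**Lemma 3.** *For $R\ge1$ and $s\ge2$, there is a Manhattan instance $T(R,s)$ on which every exact run with threshold in $[R,1.05R]$ takes at least $s$ steps. It has $O(R^22^s)$ cells, divided into $O(\sqrt R)$ groups of diameter at most 1. The number of groups does not depend on $s$. The same holds in Euclidean $\mathbb R^3$ with $2^{O(Rs^3)}$ cells.*

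*Proof.* Let $m=\max\{8,\lceil\sqrt R\rceil\}$. We build $O(m)$ groups of diameter at most $4/m$ that work for all $L\in[14m+1,15m)$. Scaling by $R/(14m+1)$ then gives the lemma.

*Sites.* Call the first coordinate the *position*. The groups are:

- *switches* $Z_i=\{z_{i,t}\}_t$ for $0\le i<m$;
- *piles* $P_p$ for integers $p$ with $10m\le|p|\le16m$, each consisting of a *marker* and *crumbs* $q=1,\dots,Q$;
- individual *outer sites* on the first axis, at the multiples $o$ of $1/2$ with $17m\le|o|\le46m$.

Their coordinates are as follows, where $e_0,\dots,e_s$ are the unit vectors of $\mathbb R^{s+1}$.

| | Manhattan | Euclidean |
|---|---|---|
| parameters | $Q=s$, $\delta=\frac1{2m}$ | $Q=64m^2s^3$, $\eta=\frac1{ms}$, $\varepsilon=\frac2{mQ}$ |
| $z_{i,t}$ | $(i,\ i/m,\ \delta e_t)$, $0\le t\le s$ | $(i,\ \sqrt{30i},\ t\eta)$, $0\le t<s$ |
| marker of $P_p$ | $(p,\ 0,\ \delta e_0)$ | $(p,\ 0,\ -1/m)$ |
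| crumb $q$ of $P_p$ | $(p,\ 0,\ \delta e_q)$ | $(p+\operatorname{sgn}(p)q\varepsilon,\ 0,\ (q\bmod s)\eta)$ |

*Multiplicities.* A switch site holds one cell. Crumb $q$ holds $2^{Q-q}$ cells, as in the classical bad examples for greedy set cover (Johnson, 1974). An outer site holds one cell more than all switches and crumbs together.

Let $W$ be one more than the number of cells placed so far. A marker holds $7mW$ cells on the left ($p<0$) and $(7m+1)W$ cells on the right. The total is $O(m^42^Q)$.

Each side has $6m+1<7m$ markers. An exact step therefore maximizes first the number of new markers, then the number of new right markers, then the number of new outer sites.

*Geometry.* Fix $L$. In the Manhattan case put $j=\lfloor L\rfloor$ and $i^*=\lfloor m(L-j)\rfloor$. In the Euclidean case put
$$\Lambda=L^2-1/m^2,\qquad j=\lfloor\sqrt\Lambda\rfloor,\qquad i^*=\lfloor(\Lambda-j^2)/30\rfloor.$$
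In both cases $14m\le j<15m$ and $0\le i^*<m$. Let $p^\pm=i^*\pm j$. By *pair $q$* we mean the two crumbs numbered $q$ in $P_{p^+}$ and $P_{p^-}$.

Only a ball centered in a switch can meet piles on both sides. We claim four further properties.

1. A ball centered in $Z_i$ contains no marker with $|p-i|>j$, and none with $|p-i|=j$ if $i>i^*$. The ball around $z_{i^*,0}$ contains all markers with $|p-i^*|\le j$. Every ball centered in $Z_{i^*}$ contains all switches and all piles with $|p-i^*|<j$.
2. A ball around an outer site that contains a marker contains its whole pile.
3. A ball centered in $Z_{i^*}$ contains both or neither crumb of each pair. No other ball contains both.
4. The pairs that lie in some ball form an initial segment $1,\dots,q_0$. At least $s$ balls centered in $Z_{i^*}$ are needed to cover them.

In the Manhattan case, regard the marker as site $q=0$ of its pile. The distance from $z_{i,t}$ to site $q$ of $P_p$ is $|p-i|+i/m$, plus $1/m$ if $t\ne q$. An outer site is equidistant from all sites of a pile. All four properties follow, with $q_0=s$.

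In the Euclidean case, the squared distance from $z_{i,t}$ to the marker of $P_p$ is at least $(p-i)^2+30i+1/m^2$, with equality for $t=0$. Together with the bound $4/m$ on group diameters, this gives property 1. Crumbs are closer than their marker to the outer sites on their side, which gives property 2.

The first half of property 3 holds by mirror symmetry. For the second half, note that
$$1/m^2\le L^2-j^2-30i^*<31. \tag{2}$$
If $|i-i^*|=h\ge1$, one crumb of each pair has squared distance at least $(j+h)^2+30(i^*-h)>L^2$ from $Z_i$.

For property 4, the ball around $z_{i^*,t}$ contains pair $q$ exactly when
$$(j+q\varepsilon)^2+30i^*+\big((q\bmod s)-t\big)^2\eta^2\le L^2 .$$
Let $q_0$ be the largest integer with $(j+q_0\varepsilon)^2+30i^*\le L^2$. For $0\le q\le Q$, raising $q$ by $s$ raises $(j+q\varepsilon)^2$ by less than $32ms\varepsilon=\eta^2$. Also $(j+Q\varepsilon)^2-j^2\ge56$. By (2), $s\le q_0<Q$. Each pair with $q_0-s<q\le q_0$ has slack below $\eta^2$, so it lies only in the ball with $t=q\bmod s$. These $s$ balls are distinct.

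*The first step.* For every $i$, exactly $2(j-10m+1)>6m+1$ markers satisfy $|p-i|\le j$, and the number of right markers among them increases with $i$. By property 1, the first ball is centered in $Z_{i^*}$ and contains exactly the markers in $[p^-,p^+]$. It contains no outer site.

*The second and third steps.* Markers remain on both sides, and by property 1 no ball contains remaining markers of both.

On the right, let $o^*$ be the largest outer position whose ball contains the marker at $p^++1$. Markers lie within $1/m$ of the first axis, so
$$p^++L+\tfrac12-\tfrac1m<o^*\le p^++1+L .$$
By property 2 this ball contains all piles beyond $p^+$. It misses $P_{p^+}$, whose positions are at most $p^++2/m$.

The ball around an outer position $o$ with $17m\le o\le o^*$ contains the outer sites in $[17m,o+L]$. Since $41m\le o^*+L\le46m$, their number increases strictly with $o$. Balls centered in piles or switches do not reach beyond $31m+1$. So among the balls containing all remaining right markers, the one at $o^*$ has the most outer sites.

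The same argument applies on the left. The two resulting balls are the second and third steps.

*The remaining steps.* While outer sites remain uncovered, the run picks balls containing them. These balls are centered further out than the previous two, so they miss $P_{p^\pm}$. After that, only whole pairs remain uncovered.

Let $q$ be the first uncovered pair, and suppose $q\le q_0$. Some ball then has gain at least $2^{Q-q+1}$. By property 3, a ball centered outside $Z_{i^*}$ has gain at most $\sum_{q'\ge q}2^{Q-q'}<2^{Q-q+1}$. The run therefore keeps choosing centers in $Z_{i^*}$ until pairs $1,\dots,q_0$ are covered. Property 4 completes the proof. ∎

### Lower bounds for every threshold

A large threshold need not give a large Hausdorff distance, so we use one more device. Given $\bar R>0$, add two *sentinel* cells $\sigma_1,\sigma_2$ with
$$d(\sigma_1,\sigma_2)=\bar R<d(\sigma_1,x)\le d(\sigma_2,x)$$
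for all other cells $x$. In our normed spaces they can be placed far along the first axis.

For $L<\bar R$ the sentinels cost two steps. For $L\ge\bar R$ the ball around $\sigma_1$ contains the ball around $\sigma_2$. If an exact run picks either one, the other is left with gain zero. One sentinel is then missing from the sketch, and the Hausdorff distance is at least $\bar R$.

Consequently, suppose an instance consists of $k-2$ groups of diameter at most 1, and every exact run with $L<\bar R$ takes more than $k-2$ steps. Adding sentinels gives an instance with budget $k$, with $L^*\le1$, and with ratio at least $\bar R$.

**Theorem 2.** *For all $1\le k\le n/2$ there is a Manhattan instance with $n$ cells on which exact runs have ratio $\Omega(\mu^2\log(2k/\mu))$, however ties are broken. Here $\mu=\min\{k,\log n\}$.*

*Proof.* We may assume that $\mu$ is large, since otherwise the bound is a constant.

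To *shift* a Manhattan trap by $D$, give each group a new coordinate of its own, with value $D/2$. This adds $D$ to all distances between groups and moves the window of Lemma 3 up by $D$. For $L\le D$, the shifted trap needs at least as many steps as it has groups.

Let $R=1.05^I$ and $J\ge0$, with $I,J$ integers. Place the following parts far apart:

- a *ramp*, consisting of $T(1.05^i,s)$ for $0\le i<I$;
- for $0\le h\le J$, a *round* of $2^h$ copies of $T(R,s)$ shifted by $hR/20$;
- $K+1$ groups of two cells at distance 1.

Here $K$ is the number of groups in the ramp plus $2^{21}$ times the number in $T(R,s)$, and $s=K+1$. Summing a geometric series gives $K=O(\sqrt R)$.

Let $L<\bar R:=R(1+(J+1)/20)$. An exact run restricts to an exact run on each part. We show that it has more steps than there are groups.

If $L<R$, only the ramp and rounds $0,\dots,20$ can take fewer steps than they have groups, and they have at most $K$ groups in total. For $L<1$, the two-cell groups take $K+1$ extra steps. For $1\le L<R$, some ramp trap takes at least $s>K$ steps.

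Otherwise $L$ lies in the window $[R(1+h/20),R(1+(h+1)/20)]$ of some round $h$. Only the ramp and the rounds up to $h+20$ can fall short, and they have at most $2^hK$ groups. Round $h$ alone takes at least $2^hs>2^hK$ steps.

Now choose $\sqrt R=\Theta(\mu)$ with a constant so small that there are at most $2^J\mu/2$ groups and $2^Jn^{1/4}$ cells. Take
$$J=\lfloor\log\min\{k/\mu,\ n^{1/4}\}\rfloor .$$
This gives at most $k/2$ groups and $\sqrt n$ cells. Pad with distant one-site groups to reach $k-2$ groups and $n-2$ cells, and add sentinels. The ratio is at least $\bar R=\Omega(\mu^2\log(2k/\mu))$. ∎

**Theorem 3.** *For every $k$ there is an instance in Euclidean $\mathbb R^3$, with $2^{O(k^5)}$ cells, on which exact runs have ratio $\Omega(k^2)$, however ties are broken.*

*Proof.* We may assume that $k$ is large. Use the preceding construction with Euclidean traps and no rounds, so that $\bar R=R$. It has $O(\sqrt R)$ groups and $s=O(\sqrt R)$. Choose $R=\Theta(k^2)$ so that there are at most $k-2$ groups, pad, and add sentinels. ∎

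### Inexact greedy steps

Let $\rho_c(n)$ be the largest ratio over all metric instances with at most $n$ cells, all $k$, and all choices of $c$-greedy runs. Do et al. assume a fraction $c$ of the best gain in expectation, whereas we require it at every step.

**Theorem 4.** *Fix $c\in(0,1]$. If $c>1/3$, then $\rho_c(n)=O(\log^7n)$. If $c\le1/3$, then*
$$2^{\sqrt{2\log n}-O(1)}\le\rho_c(n)\le\exp\big(O(\sqrt{\log n\,\log\log n})\big).$$
*The constants may depend on $c$. Algorithm 1 attains the upper bounds when $r=O(L^*)$.*

*Proof.* Return to the notation of Lemma 1. For a single cluster $C$, let $z(C)$ be the cluster containing the center of the step that covers $C$. The map $z$ is injective, and $z(C)$ is either $C$ or a neighbor of $C$.

*Upper bound for $c>1/3$.* Call a single cluster $C$ *self-served* if $z(C)=C$. In that case all its neighbors were covered before it. If $z(C)\neq C$, then $z(C)$ was covered before $C$, and by injectivity $z(C)$ is not self-served.

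The single clusters that are not self-served therefore lie on disjoint paths $D_0,D_1,\dots,D_\ell$, where $D_0$ is non-single and $z(D_{i+1})=D_i$. These are analogues of the forcing chains in zero forcing (AIM Work Group, 2008).

Put $w_i=|D_i|$ for $1\le i\le\ell$, and $w_i=0$ for $i>\ell$. Just before $D_i$ is covered, where $1\le i<\ell$, a ball centered in $D_{i+1}$ has gain at least $w_i+w_{i+1}+w_{i+2}$. Hence
$$w_i\ge c\,(w_i+w_{i+1}+w_{i+2}),$$
which also holds trivially for $i\ge\ell$. Summing shows that the tails $V_i=\sum_{h\ge i}w_h$ satisfy $V_i\ge3cV_{i+2}$. Thus $\ell\le2+2\log_{3c}n$, and at most $(3+2\log_{3c}n)f_t$ clusters are not self-served.

No two self-served clusters are adjacent, and every cluster has at most $H$ single neighbors. Therefore
$$a_t\le(H+1)(3+2\log_{3c}n)f_t .$$
Lemma 2 applies with $\beta=O(\log^2n)$ and $\Delta=O(\log^3n)$.

*Upper bound for every $c$.* Take $\Delta=6H(H+1)$. By Lemma 1, an infeasible $L_t$ has $b_t>f_t/(6H)\ge f_t/\Delta$.

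Every component of $G_t$ with at least two clusters contains a non-single cluster. Otherwise, by $(*)$, the first step to cover one of its clusters would cover two.

Suppose all times before $3\Delta t$ are infeasible, where $t\ge1$. Consider the $a_t$ clusters that are non-isolated in $G_t$. There are two cases.

- At least half of them lie in components of $G_{2t}$ with at most $\Delta$ clusters. For $t\le t'<2t$, the graph $G_{t'}$ then has at least $a_t/(2\Delta)$ nontrivial components, so $f_{t'}\ge a_t/(2\Delta)$.
- At least half lie in larger components. Each of these has $\Delta$ other clusters within $\Delta$ edges of $G_{2t}$, so it is heavy from time $2\Delta t$ on. Then $f_{t'}\ge a_t/2$ for $2\Delta t\le t'<3\Delta t$.

In either case, at least $t$ times $t'<3\Delta t$ have $b_{t'}\ge a_t/(2\Delta^2)$. With $B=3\Delta$, inequality (1) gives
$$a_{Bt}\ge t\,a_t/B^3 .$$
Infeasibility at time 0 gives $a_1\ge1$, and $a_t$ is nondecreasing. If all times before $B^j$ are infeasible and $j\ge4$, iterating from $t=B^3$ yields $k\ge B^{(j-3)(j-4)/2}$. So some time below $B^5\exp(\sqrt{2\ln k\ln B})$ is feasible. The bound follows because $B=O(\log^2n)$.

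*Lower bound for $c\le1/3$.* A *chain of scale $R$* has groups $Y_R,\dots,Y_{2R}$, each of three numbered cells at mutual distance 1. A cell of $Y_g$ is at distance $g$ from the equally numbered cell of $Y_{g+1}$, and at distance $g+1$ from the other two. All other distances between groups are $2R$. This is a metric, because distances between groups lie in $[R,2R]$ and the distances from a cell to the members of another group differ by at most 1.

For $i=0,\dots,I-1$, take $K_i+1$ chains of scale $2^i$, where $K_i$ is the total number of groups at smaller scales. Different chains are at distance $2^{I+1}$. Add sentinels with $\bar R=2^I$, and set $k=K_I+2$. Since $K_0=0$ and $K_{i+1}+1=(K_i+1)(2^i+2)$, we have
$$n=3K_I+2=O\big(2^{I(I-1)/2}\big).$$

For $L\ge\bar R$ use exact runs, whose Hausdorff distance is at least $\bar R$. Every $L<1$ is infeasible. Now let $R=2^i\le L<2R\le\bar R$ and $\tau=\lfloor L\rfloor$.

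Cover each shorter chain by one ball, largest first. Use one ball per group in each longer chain. In each chain of scale $R$, use the following centers:

- one cell from each of $Y_R,\dots,Y_{\tau-1}$, in this order;
- one cell from each of $Y_{\tau+2},\dots,Y_{2R}$;
- all three cells of $Y_\tau$.

This covers the chain in $R+2$ steps, one more than its number of groups.

Outside the shorter chains no ball has more than 9 cells, and each of these steps has gain 1 or at least 3. After the shorter chains, perform all steps of gain at least 3. No ball then contains more than 3 uncovered cells, so the steps of gain 1, including those for the sentinels, may follow. The run is thus $\frac13$-greedy.

It has at least $k-K_i+(K_i+1)>k$ steps. Every threshold below $\bar R$ is therefore infeasible. Since $L^*\le1$, the ratio is at least $2^I$. Taking the largest $I$ allowed by $n$ gives the bound. ∎

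### Binary search

The search of Do et al. bisects the interval $[0,\operatorname{diam}X]$. It moves down after a feasible threshold and up after an infeasible one.

**Proposition 1.** *With exact runs, this search has unbounded ratio for $k=3$ on 34 cells in Euclidean $\mathbb R^5$.*

*Proof.* Let $D\ge2$, and let $e_1,\dots,e_4$ be the unit vectors of $\mathbb R^4$. For each $q$, place one cell at $(0,e_q)$ and $2^{4-q}$ cells at each of $(\pm D,e_q)$. Then $L^*\le\sqrt2$.

For $D\le L<\sqrt{D^2+2}$, the run picks $(0,e_1),\dots,(0,e_4)$ in turn. Their gains are $20,8,4,2$, against at most $16,7,3,1$ for centers with nonzero first coordinate. These thresholds are infeasible.

The first query, $\sqrt{D^2+1/2}$, lies in this range, so all later queries are larger. For $L\ge\sqrt{D^2+2}$ the run picks one ball. Wherever the search ends, its sketch has Hausdorff distance at least $D$, and $D$ is arbitrary. ∎
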